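# A SHARP THRESHOLD FOR TELLING PATTERN CHANGE FROM STRONGER FORCING IN UNKNOWN STATIONARY GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multivariate record can change because a fixed pattern is forced differently or because the pattern moves. We find the exact minimax threshold for telling these apart when the noise has unknown correlations in space and time. The noise is stationary and Gaussian, of dimension polynomial in the record length. Its spectral density must obey size bounds that exclude a dominant mode, but need not be continuous or separable. The forcing is any sequence of bounded mean energy in a $k$-dimensional subspace. The moving pattern has broadband amplitudes, stays in an unknown subspace of fixed dimension, and has bounded variation in each phase of a known period. We assign a *load* $\nu$ to the noise and *strengths* $\rho_1\ge\rho_2\ge\cdots$ to the path. If $\rho_{k+1}<\nu$, no test is consistent over all such noises of load at most $\nu$. If $\rho_{k+1}>\nu$, one polynomial-time rule is consistent without null streams or knowledge of the noise law or path. The parts of the centred covariance path above the threshold are also recovered consistently, up to rotation. For connected nonplanar rank-one paths above the threshold, with a known bound on signal size, this recovers mean pattern motion.

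## 1 INTRODUCTION

Anonymous (2027) asks when a stream reveals that its spatial pattern has moved, as opposed to having been forced more strongly. Their answer, mean pattern motion on the Grassmannian, separates three path classes in noiseless data. Their noisy guarantee concerns steady drift in independent isotropic noise, with windows long enough to estimate the pattern accurately. Calibration uses held-out streams known to be null.

An environmental record rarely offers these conditions. There is one record, its dimension can exceed its length, and its background has memory and strong modes of its own. We determine what can be decided in that setting, for a Gaussian background. The answer compares one number attached to the path with one attached to the noise. Table 1 evaluates the first number on the three path classes.

**Table 1:** Strengths of planar rank-one paths with constant signal variance $\lambda$ (§6). Over admissible noise of load at most $\nu$, pattern change is consistently distinguishable from rank-one forcing if $\rho_2>\nu$, and is not if $\rho_2<\nu$.

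| Path class | $4\rho_2/\lambda^2$ |
|---|---|
| Steady drift through angle $\gamma$ | $1-(\sin\gamma/\gamma)^2$ |
| Leave-and-return to angle $\gamma$, at constant speed during a fraction $p$ of the record | $1-\lvert 1-p+pe^{\mathrm i\gamma}\sin\gamma/\gamma\rvert^2$ |
| Equal hopping at separation $\gamma$ | $\sin^2\gamma$ |

**Related work.** Koo et al. (2026), Düker & Pipiras (2024) and Fan et al. (2024) separate changes of loading spaces or eigenvectors from changes of variance, when factors are strong enough to be estimated. Stationary subspace analysis treats a related dimension problem in fixed ambient dimension (von Bünau et al., 2009; Sundararajan et al., 2019).

Exact thresholds for static spikes are classical (Baik et al., 2005; Perry et al., 2018; Johnstone & Onatski, 2020). The closest sharp results concern independent observations with several views or indices. Troiani et al. (2024) express a multi-index threshold through an operator of the same form as our $\Phi$ below, and Krzakala et al. (2026) attain it spectrally. Yang et al. (2026) treat multi-view Wigner models with known parameters. For two views in white noise, Du et al. (2026) give parameter-free detection and consistent estimates of signal strengths.

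**Research gap.** These sharp results concern the presence or weak recovery of a signal. Our null hypothesis already contains a signal, with an arbitrary schedule. The noise also has an unknown $n\times n$ matrix at every frequency, which cannot in general be estimated. We know of no earlier sharp threshold for this problem.

**Our contributions.** Under the assumptions of §2:

1. We prove that no test is consistent when $\rho_{k+1}<\nu$ (§3).
2. We construct a rule, calibrated on the record itself, that is consistent whenever $\rho_{k+1}>\nu$, for every fixed rank $k$ (§4–5).
3. We recover the part of the centred covariance path above the threshold, up to rotation (§5).

The construction adapts four known ideas. Separate frequency bands act as independent replicates (Priestley & Subba Rao, 1969). Products over distinct replicates estimate traces without bias (Kong & Valiant, 2017). Vanishing minors test rank (Drton et al., 2008). Characteristic polynomials of random matrices can be controlled one coefficient at a time (Bordenave et al., 2022). We apply the last two to long noncommutative polynomials in band covariances. A space of subexponential dimension contains a nearly optimal polynomial for every path, so adapting to the path does not move the threshold.

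## 2 Problem formulation: forcing, paths and dependent noise

**Generative model.** We observe
$$x_t=s_t+\varepsilon_t\in\mathbb R^n,\qquad t=1,\dots,T,$$
where the signal $(s_t)$ is independent of the noise $(\varepsilon_t)$. All limits are as $T\to\infty$. The dimension and the laws may depend on $T$. The noise is centred, stationary and Gaussian, with
$$\Gamma_h=\mathbb E\,\varepsilon_{t+h}\varepsilon_t^\top=\int e^{\mathrm ih\omega}F(\omega)\,d\omega .$$
Here $d\omega$ is the uniform probability measure on the circle.

**Definition 1 (Admissible noise and load).** The noise is *admissible* if, for some fixed $\delta>0$, we have $n\le T^{1/\delta}$ and $\sup_T\int\varphi^{2+\delta}<\infty$, where
$$\varphi(\omega)=\max\big\{T^{-1/2}\|F(\omega)\|_{\rm F},\ T^{-1/2+\delta}\|F(\omega)\|_{\rm op}\big\}.$$
Its *load* is
$$\nu(F)=\frac1T\sup\Big\{\Big\|\sum_hc_h\Gamma_h\Big\|_{\rm F}^2:\ \sum_h|c_h|^2\le1\Big\}.$$

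If $n=O(T)$, every uniformly bounded spectral density is admissible. So is long memory with $\|F(\omega)\|_{\rm op}\le C|\omega|^{-a}$ and $a<1/2$. Individual noise modes may have variance $T^{1/2-\delta}$, far above that of the signal. The load is at most $T^{-1}\sum_h\|\Gamma_h\|_{\rm F}^2$, with equality when all $\Gamma_h$ are multiples of one matrix.

**Definition 2 (Stronger forcing).** The signal is *forcing of rank $k$* if all $s_t$ lie in one subspace of dimension at most $k$ and $T^{-1}\sum_t\|s_t\|^2=O_P(1)$.

This allows trends, oscillations and arbitrary dependence in the amplitudes.

To include hopping, fix a known integer $q\ge1$. Give $\Omega=(0,1]\times\mathbb Z_q$ its uniform probability measure, and put $z_t=(t/T,\ t\bmod q)$. The choice $q=2$ covers Table 1.

**Definition 3 (Pattern path).** A *path* is a fixed function $\theta:\Omega\to\mathbb R^{r\times k'}$ that is left-continuous and of bounded variation in its first argument. The signal *follows* $\theta$ if
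$$s_t=Q\,\theta(z_t)\,a_t$$
for an unknown $n\times r$ matrix $Q$ with orthonormal columns. We require $\mathbb Ea_ta_t^\top=I$. The stacked amplitudes $a$ must be *broadband*: for a constant $C$ and all deterministic $g$ and $G$,
$$\mathbb E\langle g,a\rangle^2\le C\|g\|^2,\qquad \operatorname{Var}(a^\top Ga)\le C\|G\|_{\rm F}^2. \tag{1}$$

Condition (1) holds for centred i.i.d. amplitudes with four moments, including the random signs that give equal norms. It also holds for centred stationary Gaussian amplitudes with bounded spectral density. Up to the embedding $Q$, the active pattern is $S_z=\operatorname{range}\theta(z)$.

**Strengths.** A constant covariance can be absorbed into the noise. We therefore centre the path and define
$$G_0=\int\theta\theta^\top dz,\qquad \Theta(z)=\theta(z)\theta(z)^\top-G_0,\qquad \Phi(Y)=\int\Theta(z)Y\Theta(z)\,dz .$$

**Definition 4 (Strengths).** With eigenvalues in decreasing order, put
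$$\rho_i=\lim_{\ell\to\infty}\lambda_i\big(\Phi^\ell(I)\big)^{1/\ell}\quad(i\le r),\qquad \rho_i=0\quad(i>r).$$

Split $\mathbb R^r$ orthogonally into minimal subspaces invariant under every $\Theta(z)$. We call these *blocks*.

**Lemma 1 (Blocks).** *Each block $E$ has a number $\rho(E)\ge0$ such that $c\rho(E)^\ell I\preceq\Phi^\ell(I)|_E\preceq C\rho(E)^\ell I$ for all $\ell\ge1$. Thus the strengths exist, and each $\rho(E)$ is listed $\dim E$ times. On matrices supported on a sum of blocks, the norm of $\Phi$ for the Frobenius inner product is the largest of their strengths* (App. A.1).

For a rank-one path whose direction is not constant, $\rho_2>0$.

## 3 Impossibility below the threshold

**Theorem 1 (Impossibility).** *Let $\rho_{k+1}<\nu$, and let $T^c\le n\le T^{1/c}$ for some $c>0$. There is a sequence of rank-$k$ forcing models, with admissible noise of load at most $\nu$, that has the following property.*

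*Suppose a test's rejection probability tends to zero under these models. Then it also tends to zero under some sequence of models that follow $\theta$, with i.i.d. Gaussian amplitudes and admissible noise of load at most $\nu$* (App. A.2).

The test may know $\theta$ and $\nu$ and use unlimited computation. The proof shows that the blocks of strength below $\nu$ cannot be consistently distinguished from zero, even when stronger blocks are present.

## 4 Theoretical identifiability via determinants

We first construct population quantities that vanish under forcing and grow at known rates under pattern change.

**Tuning.** For large $T$, set
$$\ell=\lfloor(\log T)^{1/4}\rfloor,\qquad L=2\ell,\qquad d=\lfloor\log L\rfloor,\qquad J=q\,2^{\lfloor\log_2d\rfloor}-1,\qquad B=\lfloor e^{\sqrt{\log T}}\rfloor .$$
Tensor the Haar basis on $(0,1]$ with an orthonormal basis on $\mathbb Z_q$ that contains the constant function. Remove the constant and order the rest by Haar level, obtaining $f_1,f_2,\dots$. Put $\Theta_j=\int f_j\Theta$. By Parseval's identity, $\Phi(Y)=\sum_j\Theta_jY\Theta_j$.

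**Polynomials.** For a matrix tuple $A=(A_1,\dots,A_J)$ and a word $\alpha\in[J]^m$, write $A_\alpha=A_{\alpha_1}\cdots A_{\alpha_m}$. A vector $w\in\mathbb R^{[J]^m}$ defines the polynomial $w(A)=\sum_\alpha w_\alpha A_\alpha$. Its norm is Euclidean, and $w^*$ denotes its reversal.

Let $\mathcal W$ be the span of all vectors $\big((A_\alpha)_{uv}\big)_{\alpha\in[J]^\ell}$, as $A$ ranges over tuples of $d\times d$ matrices and $u,v\le d$. Each such vector is a polynomial of degree $\ell$ in $Jd^2$ scalar variables. Counting monomials gives
$$\dim\mathcal W\le d^2(\ell+1)^{Jd^2}=e^{o(L)}.$$
Hence the space $\mathcal P=\operatorname{span}\{pp'^*:p,p'\in\mathcal W\}$ of degree-$L$ polynomials also has dimension $e^{o(L)}$.

Define $e_i$ by $\det(I+yY)=\sum_ie_i(Y)y^i$. Put $\Pi_i=(\rho_1\cdots\rho_i)^{L/2}$ and $\Pi_0=1$. We abbreviate $w(\Theta_1,\dots,\Theta_J)$ to $w(\Theta)$.

**Proposition 1 (Population identification).**

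(i) *If all $A_j$ have range in one $k$-dimensional subspace, then $e_i(w(A))=0$ for every $w\in\mathcal P$ and $i>k$.*

(ii) *For unit $w\in\mathcal P$, the $i$-th singular value of $w(\Theta)$ is at most $C\rho_i^{L/2}$. Hence $|e_i(w(\Theta))|\le C\Pi_i$.*

(iii) *If $\rho_i>0$, some unit $w\in\mathcal P$ satisfies $e_i(w(\Theta))\ge e^{-o(L)}\Pi_i$* (App. A.1).

## 5 Band scores, estimation and decision

**Band covariances.** Put $H=\lceil\sqrt T\rceil$. Appendix A.3 specifies $B$ filters $h_b$, with lags at most $H$, that pass essentially disjoint frequency bands. Let $T'$ be the largest multiple of $J+1$ not exceeding $T-2H$. Set
$$f_j[t]=f_j\big((t-H)/T',\ t\bmod q\big)\qquad(H<t\le H+T'),$$
and $f_j[t]=0$ otherwise. Then
$$\sum_tf_j[t]=0,\qquad\sum_tf_j[t]f_{j'}[t]=T'\mathbf 1_{j=j'},\qquad |f_j[t]|\le\sqrt{J+1}. \tag{2}$$
With $x^b=h_b*x$, define
$$X^b_j=\frac1T\sum_tf_j[t]\,x^b_t(x^b_t)^\top .$$
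Stationary noise contributes zero to the mean of this matrix, whatever its spectrum.

**Scores.** Let $P$ be a scalar homogeneous polynomial of degree $m$ in a matrix tuple. For a set $\Lambda$ of $m$ bands, let $P_\Lambda(X)$ be the coefficient of $\prod_{b\in\Lambda}y_b$ in $P(\sum_by_bX^b)$. Define
$$[P](X)=\sum_{|\Lambda|=m}P_\Lambda(X).$$
This evaluates $P$ at $\sum_bX^b$ and discards every term that repeats a band.

We apply this to $P^{i,w}(A)=e_i(w(A))$. Both $\hat e_i(w)=[P^{i,w}](X)$ and $P^{i,w}_\Lambda(X)$ are homogeneous forms of degree $i$ in $w\in\mathcal P$. The norm of a form is the Euclidean norm of its symmetric coefficient tensor. Put $D_0=1$ and
$$D_i=\|\hat e_i\|,\qquad V_i=\sum_{|\Lambda|=iL}\big\|P^{i,\cdot}_\Lambda(X)\big\|^2,\qquad\hat\sigma=L^{-L}+\max_{1\le i\le k+1}V_i^{1/(2i)} .$$

**Decision rule.** Declare *pattern change* if
$$D_{k+1}>\max_{0\le i\le k}D_i\,(L\hat\sigma)^{k+1-i}. \tag{3}$$
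The inputs are the record, $k$ and $q$. After the band covariances are formed, the rule needs $(JBL)^{O(L)}=T^{o(1)}$ matrix operations.

**Theorem 2 (Self-calibrated decision).** *Fix $k\ge0$, and let the noise be admissible.*

(i) *Under forcing of rank $k$, the probability of (3) tends to zero.*

(ii) *If the load is at most $\nu$ and the signal follows a path with $\rho_{k+1}>\nu$, the probability of (3) tends to one* (App. A.6).

Theorems 1 and 2 locate the minimax threshold at $\rho_{k+1}=\nu$. The hard noises in Theorem 1 are independent over time. At a given load, allowing unknown temporal dependence therefore does not raise the threshold.

**Theorem 3 (Recovery of the path).** *Let the signal follow $\theta$ in admissible noise of load at most $\nu$.*

(i) *Suppose $\rho_i>\max(\nu,\rho_{i+1})$. Let $\Theta^+$ be the restriction of $\Theta$ to the blocks carrying $\rho_1,\dots,\rho_i$. An estimator $\hat\Theta$ that uses only the record, $i$ and $q$ satisfies*
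$$\min_{O\in O(i)}\int\big\|\hat\Theta(z)-O\Theta^+(z)O^\top\big\|_{\rm F}^2\,dz\to0\quad\text{in probability.}$$

(ii) *Suppose $\rho_r>\nu$. The smallest $k$ at which (3) fails equals $r$ with probability tending to one. Thus all of $\Theta$ is recovered without knowing $r$* (App. A.7).

**Corollary 1 (Mean pattern motion).** *Let $\theta$ be a nonvanishing rank-one path whose range is connected and spans $\mathbb R^r$, with $r\ge3$. Then $\rho_1=\dots=\rho_r$. In the setting of Theorem 3, suppose this value exceeds $\nu$ and a bound on $\sup\|\theta\|$ is known. Then there are estimated lines $\hat S_z$ with*
$$\min_{O\in O(r)}\int d_{\rm Gr}(\hat S_z,OS_z)\,dz\to0\quad\text{in probability}$$
(App. A.7). *Here $d_{\rm Gr}$ is the angle between lines.*

By the triangle inequality, this estimates mean pattern motion at every lag in rescaled time, with additive error tending to zero. No estimate of the spatial frame $Q$ is needed.

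## 6 Equal-norm paths in red noise

Let $\theta=\sqrt\lambda\,(\cos\vartheta,\sin\vartheta)^\top$ and $\mu=\int e^{2\mathrm i\vartheta}dz$. The matrix $\Theta$ is symmetric and traceless, and $\Theta^2=\frac{\lambda^2}4|e^{2\mathrm i\vartheta}-\mu|^2I$. Hence $\Phi(I)$ is a multiple of $I$, and
$$\rho_1=\rho_2=\frac{\lambda^2}{4}(1-|\mu|^2)=\frac{\lambda^2}2\iint\sin^2d_{\rm Gr}(S_z,S_{z'})\,dz\,dz'.$$
This gives Table 1. Drift and leave-and-return have the same threshold whenever they spend the same time at each angle.

For admissible red noise $\Gamma_h=a^{|h|}\Sigma$, rule (3) is therefore consistent if
$$\frac{\lambda^2}{2}\iint\sin^2d_{\rm Gr}(S_z,S_{z'})\,dz\,dz'>\limsup_T\frac{1+a^2}{1-a^2}\cdot\frac{\operatorname{tr}\Sigma^2}{T}.$$
It is told neither $a$ nor $\Sigma$, nor that the noise has this form.

Now add an independent, temporally white noise mode of variance $T^{0.4}$. If $\|\Sigma\|_{\rm op}$ is bounded, this mode determines the leading direction of every population window covariance. The load changes by $o(1)$, so the guarantee for (3) is unchanged.

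## 7 Discussion and Conclusion

In this model, pattern change is separable from rank-$k$ forcing when more than $k$ strengths exceed the noise load. Blocks above the load can be reconstructed up to rotation. Blocks below it cannot, in the worst case, be consistently detected. This addresses four directions left open by Anonymous (2027): dependent noise, adaptive calibration, higher rank and minimax limits.

**Limitations and outlook.** We do not treat equality, $\rho_{k+1}=\nu$. Sharpness is minimax over noises of a given load; for a particular known noise, prewhitening can do better. Gaussianity supplies the independence of bands, and stationarity excludes a drifting noise level. Narrowband amplitudes, including constant ones, are allowed under forcing but are outside the power guarantee. The guarantees are asymptotic and $L$ grows very slowly, so we make no claim about performance at practical record lengths.

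## A Detailed Proofs

**Proof map.** Appendix A.1 contains the algebra, and A.2 the lower bound. Appendices A.3–A.5 show that the scores factor into a signal part and a noise part, and that $V_i$ measures the latter. Appendices A.6–A.7 deduce the decision and recovery results.

The index $i$ is always fixed. We may assume $\nu>0$. A quantity is *negligible* if it is $O_P(B^{-c})$ for some $c>0$. Since $(JL)^{O(L)}=B^{o(1)}$, factors of that size preserve negligibility. A negligible quantity is smaller than any fixed power of $L^{-L}$ with probability tending to one.

For forms $p,p'$ of fixed degree on $\mathcal P$, possibly random,
$$\max_{\|w\|\le1}|p(w)|\le\|p\|,\qquad\|pp'\|\le\|p\|\,\|p'\|,\qquad\mathbb E\|p\|^2\le e^{o(L)}\max_{\|w\|\le1}\mathbb E\,p(w)^2. \tag{4}$$
The second bound holds because symmetrisation is a contraction. The third follows from polarisation and $\dim\mathcal P=e^{o(L)}$.

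### A.1 Blocks and determinants (Lemma 1, Proposition 1)

*Proof of Lemma 1.* This is the Perron–Frobenius argument for positive maps (Evans & Høegh-Krohn, 1978). On a block, $\Phi$ preserves the positive semidefinite cone. It therefore has an eigenvector $Y\succeq0$, with eigenvalue $\rho(E)\ge0$.

If $Yv=0$, then $\int(\Theta v)^\top Y(\Theta v)\,dz=0$. By left-continuity, $\ker Y$ is invariant under every $\Theta(z)$. Minimality gives $Y\succ0$. Applying $\Phi^\ell$ to $cY\preceq I\preceq CY$ proves the bounds.

Cauchy–Schwarz gives $\|\Phi^\ell(G)\|_{\rm op}\le\|G\|_{\rm op}\|\Phi^\ell(I)\|_{\rm op}$ for every matrix $G$, on any sum of blocks. So the spectral radius there is the largest strength. It equals the norm because $\Phi$ is self-adjoint. □

*Proof of Proposition 1.* In (i), $w(A)$ has rank at most $k$.

Write $\Phi_J(Y)=\sum_{j\le J}\Theta_jY\Theta_j$. For unit $w$, Cauchy–Schwarz gives
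$$w(\Theta)w(\Theta)^\top\preceq\sum_{|\alpha|=L}\Theta_\alpha\Theta_\alpha^\top=\Phi_J^L(I)\preceq\Phi^L(I).$$
Lemma 1 now bounds the singular values. Since $e_i$ is the trace of the $i$-th exterior power, (ii) follows.

For (iii), take $T$ so large that $d\ge r$. The $r^2$ vectors $((\Theta_\alpha)_{uv})_{|\alpha|=\ell}$ then lie in $\mathcal W$. Let $p_1,\dots,p_m$ be an orthonormal basis of their span, so $m\le r^2$. By Parseval's identity,
$$\sum_{a\le m}p_a(\Theta)p_a(\Theta)^\top=\Phi_J^\ell(I).$$
The polynomial $w=m^{-1/2}\sum_ap_ap_a^*$ is a unit vector of $\mathcal P$. For every fixed $J_0$ and all large $T$, it satisfies $w(\Theta)\succeq r^{-1}\Phi_{J_0}^\ell(I)$.

For large $J_0$, the matrices $\Theta_1,\dots,\Theta_{J_0}$ span the same space as the values of $\Theta$, so they have the same blocks. Lemma 1 applies to $\Phi_{J_0}$. Its block strengths are norms, so they converge to those of $\Phi$ as $J_0\to\infty$. Finally, $e_i$ of a positive semidefinite matrix is at least the product of its $i$ largest eigenvalues. Let $T\to\infty$ and then $J_0\to\infty$. □

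### A.2 Impossibility (Theorem 1)

*Proof.* We use the second-moment method, as in Perry et al. (2018). Write $\Theta=\Theta^+\oplus\Theta^-$, where $\Theta^+$ collects the blocks of strength at least $\nu$. Call the dimensions $r_+$ and $r_-$. Then $r_+\le k$. Let $\rho_-<\nu$ be the largest strength of $\Theta^-$, or zero if $r_-=0$, and fix $\nu'\in(\rho_-,\nu)$.

Choose $n_0\le n-r_+$ with $n_0=o(T)$ and $n_0\ge T^{c'}$ for some $c'>0$. Put $\sigma^4=\nu'T/n_0$, which tends to infinity. We use the first $r_++n_0$ coordinates and set any others to zero.

*Pattern change.* Let $U$ be a uniformly random $n_0\times r_-$ orthonormal frame, and set $Q=I_{r_+}\oplus U$. Take i.i.d. standard Gaussian amplitudes and i.i.d. noise $N(0,\sigma^2I-QG_0Q^\top)$. Given $U$, the observations are independent with covariances
$$\sigma^2I+\big(\Theta^+(z_t)\oplus U\Theta^-(z_t)U^\top\big).$$

*Forcing.* Fix $\lambda>\sup\|\Theta\|_{\rm op}$. Take independent signals $N(0,\lambda I+\Theta^+(z_t))$ in the first $r_+$ coordinates. Take i.i.d. noise with covariance $\sigma^2I-(\lambda I_{r_+}\oplus0)$. This is forcing of rank $k$. Its covariances are those above with $\Theta^-$ deleted.

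For large $T$, both noise covariances lie between $0$ and $\sigma^2I$. Their loads are at most $\sigma^4(n_0+r_+)/T\le\nu$. They are admissible, uniformly in $U$, because $\sigma^2=O(T^{(1-c')/2})$.

*Second moment.* If $r_-=0$, the two laws coincide. Otherwise let $\mathcal L$ be the likelihood ratio of the mixture over $U$ to the forcing law. The first $r_+$ coordinates cancel. Let $U'$ be an independent copy of $U$, and put $R=U^\top U'$. Gaussian integration gives
$$\mathbb E_{\rm forc}\mathcal L^2=\mathbb E_R\prod_t\det\big(I-\sigma^{-4}\Theta^-(z_t)R\,\Theta^-(z_t)R^\top\big)^{-1/2}.$$
Expand the logarithm, using $\|R\|_{\rm op}\le1$ and $\sigma\to\infty$. By convergence of Riemann sums and Lemma 1, the logarithm of the product is at most
$$\frac T{2\sigma^4}\big(\rho_-+o(1)\big)\|R\|_{\rm F}^2=\frac{n_0}2\Big(\frac{\rho_-}{\nu'}+o(1)\Big)\|R\|_{\rm F}^2,$$
uniformly in $R$.

The density of $R$ is proportional to $\det(I-RR^\top)^{(n_0-2r_--1)/2}$ on $\|R\|_{\rm op}<1$ (Eaton, 1989, Ch. 7). Restricting to $\|R\|_{\rm F}\le n_0^{-1/2}$ shows that the normalising factor is $O(n_0^{r_-^2/2})$. Also $\det(I-RR^\top)\le e^{-\|R\|_{\rm F}^2}$. Since $\rho_-/\nu'<1$, a Gaussian integral gives $\mathbb E_{\rm forc}\mathcal L^2=O(1)$.

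By Cauchy–Schwarz, any test of vanishing size has vanishing power on average over $U$. Choose $U_T$ at which the power is at most this average. □

### A.3 Filters and the filtered signal

**Filters.** Put $\kappa=T^{-1/8}$ and
$$I_b=\{\omega:\ (b-1)\pi/B+\kappa\le|\omega|\le b\pi/B-\kappa\}.$$
Define
$$h_b(qt)=e^{-t^2/(2\sqrt T)}\int_{I_b}e^{\mathrm it\omega}\,d\omega\qquad(|qt|\le H),$$
and set all other coefficients to zero.

Without truncation, the transfer function is the convolution of $\mathbf 1_{I_b}$ with a wrapped normal law of standard deviation $T^{-1/4}$, evaluated at $q\omega$. Round it to $0$ where $q\omega$ is at least $\kappa$ from $I_b$, and to $1$ where $q\omega$ is at least $\kappa$ from the complement. Call the result $\psi_b$. Gaussian tail bounds give
$$\sup_\omega|\hat h_b-\psi_b|\le e^{-T^{1/5}}.$$
The $\psi_b$ are even, take values in $[0,1]$, and are nonzero on disjoint sets of measure at most $1/B$.

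**Independent bands.** Let $\varepsilon^b$ be the stationary noise filtered by $\psi_b$. These processes are jointly Gaussian with disjoint spectra, so they are independent.

We have $\mathbb E\|\varepsilon_t\|^2=T^{O(1)}$. With probability tending to one, all filtered vectors in the record therefore have norm $T^{O(1)}$, and all differences $(h_b*\varepsilon)_t-\varepsilon^b_t$ have norm at most $T^{O(1)}e^{-T^{1/5}}$. Each polynomial we use is a sum of $T^{O(L)}$ products of $O(L)$ inner products. Replacing $h_b*\varepsilon$ by $\varepsilon^b$ changes it by at most $T^{O(L)}e^{-T^{1/5}}$, which is negligible. We make this replacement from now on.

Extend the signal by zero outside the record and put $s^b=h_b*s$. Split
$$X^b_j=A^b_j+C^b_j+N^b_j$$
into its signal–signal, cross and noise–noise parts. Define
$$u_b=\frac1T\sum_{H<t\le H+T'}\|s^b_t\|^2,\qquad\varphi_b=\varphi\mathbf 1_{\psi_b\ne0},\qquad v_b=\int\varphi_b^2 .$$
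Parseval's identity gives $\sum_bu_b\le2T^{-1}\sum_t\|s_t\|^2$. When taking noise expectations, we condition on a signal whose mean energy is bounded by a constant. This suffices because the energy is $O_P(1)$. By Hölder's inequality, for some $c_0\in(0,1/2)$,
$$\sum_bu_b\le C,\qquad\sum_bv_b\le C,\qquad\max_bv_b\le B^{-c_0}. \tag{5}$$

**Lemma 2 (Filtered path).** *If the signal follows $\theta$, then $\sum_bu_b^2=O_P(1/B)$, and $\max_{j\le J}\|\sum_bA^b_j-Q\Theta_jQ^\top\|_{\rm F}$ is negligible.*

*Proof.* Work in the $r$ coordinates of $Q$. Since $\|h_b\|_2^2=O(1/B)$, condition (1) gives $\mathbb E\|s^b_t\|^4=O(B^{-2})$. Jensen's inequality gives $\mathbb Eu_b^2=O(B^{-2})$, which proves the first claim.

On $\ell^2(\mathbb Z)$, let $M_j$ be multiplication by $f_j[t]$ and $H_b$ convolution with $h_b$. Put $\hat f_j(\omega)=\sum_tf_j[t]e^{\mathrm it\omega}$. Then
$$\Big\|\sum_bH_b^\top M_jH_b-M_j\Big\|_{\rm F}^2=\iint|\hat f_j(\omega-\omega')|^2\,\Big|1-\sum_b\hat h_b(\omega)\hat h_b(\omega')\Big|^2d\omega\,d\omega' .$$
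On each residue class, $f_j[t]$ has $O(1)$ jumps. Hence $|\hat f_j(\omega)|\le C\sqrt J/\operatorname{dist}(q\omega,2\pi\mathbb Z)$.

Pairs for which $q(\omega-\omega')$ is at least $\kappa$ from $2\pi\mathbb Z$ contribute $O(J/\kappa)$. For the other pairs, $\sum_b\psi_b(\omega)\psi_b(\omega')=1$ unless $q\omega$ is within $3\kappa$ of a multiple of $\pi/B$. They contribute $O(TB\kappa)$. The displayed quantity is therefore $O(T^{0.9})$.

By Cauchy–Schwarz and (1), $\sum_bA^b_j$ differs from $T^{-1}\sum_tf_j[t]s_ts_t^\top$ by $O(T^{-0.05})$ in $L^1$. The entries of the latter have variance $O(1/T)$ by (1). By bounded variation, its mean is $\Theta_j+O(\sqrt{J/T})$. Sum these bounds over $j\le J$. □

### A.4 The Gaussian expansion

Fix a division of $m=O(L)$ positions into $O(1)$ traces, each of length at least two. Call $P$ *elementary* if it is a linear combination, over $\alpha\in[J]^m$, of the corresponding products of traces of $A_{\alpha_1},\dots,A_{\alpha_m}$, with a coefficient vector $W$ of norm at most one. The identity
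$$e_i(Y)=\frac1{i!}\sum_{\pi\in\mathfrak S_i}\operatorname{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}Y^{|c|} \tag{6}$$
shows that $P^{i,w}$ is a bounded combination of elementary polynomials when $\|w\|\le1$.

**Lemma 3 (Moments).** *Let $P$ be elementary, and let the load be at most $\nu$. Put $\tilde u_b=u_b^2+u_b\sqrt{v_b}$.*

(a) $\mathbb EP_\Lambda(N)^2\le B^{o(1)}\prod_{b\in\Lambda}v_b$, *and*
$$\mathbb E\big(P_\Lambda(X)-P_\Lambda(N)\big)^2\le B^{o(1)}\Big(\prod_{b\in\Lambda}(v_b+\tilde u_b)-\prod_{b\in\Lambda}v_b\Big).$$

(b) $\mathbb E\big([P](X)-[P](A\oplus N)\big)^2\le B^{-c}$, *where $(A\oplus N)^b_j=A^b_j\oplus N^b_j$.*

(c) $\mathbb E[P](N)^2\le L^{O(1)}\nu^m$.

*Proof. Step 1: pairings.* Expand $[P](X)$ into products of traces. In each product $Z$, every position has a letter $j$, a band $b$, and a type $A$, $C$ or $N$. The bands within $Z$ are distinct.

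The matrices $C^b_j$ and $N^b_j$ are centred, the latter by (2). The two types are uncorrelated, and different bands are independent. So $\mathbb EZZ'=0$ unless $Z$ and $Z'$ have the same $C$-bands and the same $N$-bands.

In that case, apply Wick's formula. Pairing the two noise vectors inside one $N$-factor gives zero by (2). Every noise vector of $Z$ is therefore paired with one of $Z'$ from the same band.

Put $F_b=\psi_b^2F$. For each of its two pairings, an $N$-band with letters $j,j'$ contributes the tensor
$$T^{-2}\iint\hat f_j(\omega+\omega')\overline{\hat f_{j'}(\omega+\omega')}\;F_b(\omega)\otimes F_b(\omega')\,d\omega\,d\omega'. \tag{7}$$
A $C$-band contributes four tensors of the form
$$T^{-2}\int y_j(\omega)\otimes\overline{y_{j'}(\omega)}\otimes F_b(\omega)\,d\omega,\qquad y_j(\omega)=\sum_tf_j[t]s^b_te^{\mathrm it\omega}.$$
Expand each $A$-factor into its rank-one summands.

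*Step 2: a general bound.* At fixed frequencies, the spatial indices contract into loops and chains. A *loop* is the trace of a product of spectral matrices or their transposes. It has an even number of them, because each joins $Z$ to $Z'$. A *chain* is such a product, possibly empty, between two signal vectors.

In a loop, bound two matrices in Frobenius norm and the others in operator norm. In a chain, use operator norms. Each $F_b$ then costs at most $T^{1/2}\varphi_b$. We gain a further $T^{-\delta}$ if some loop has more than two matrices or some chain is nonempty.

Now integrate, band by band.

- An $N$-band costs at most $v_b$, since $\int|\hat f_j\hat f_{j'}|\le T$ and $\sup(\varphi_b*\varphi_b)\le v_b$.
- A $C$-band costs at most $\sqrt{J+1}\,u_b\sqrt{v_b}$. This follows from Cauchy–Schwarz, $\sup\|y_j\|^2\le T^2u_b$ and $\int\|y_j\|^2\le(J+1)Tu_b$.
- An $A$-factor costs at most $\sqrt{J+1}\,u_b$.

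Therefore
$$|\mathbb EZZ'|\le B^{o(1)}\prod_{A\text{-factors of }Z,Z'}u_b\ \prod_{C\text{-bands}}u_b\sqrt{v_b}\ \prod_{N\text{-bands}}v_b . \tag{8}$$
For fixed $\Lambda$ there are $B^{o(1)}$ products $Z$. Taking $Z'=Z$ and using Cauchy–Schwarz proves (a).

*Step 3: mixed terms.* By (5), the right side of (8) sums to at most $B^{o(1)}$ over all compatible pairs $Z,Z'$. This remains true if the factors $\sqrt{v_b}$ are omitted.

The products in which each trace is entirely of type $A$ or entirely of type $N$ add up to $[P](A\oplus N)$. Every other product has a $C$-factor, or has an $A$-factor adjacent to an $N$-factor. In the first case we gain $\sqrt{v_b}\le B^{-c_0/2}$. In the second, every pairing has a nonempty chain, and we gain $T^{-\delta}$. This proves (b).

*Step 4: the sharp variance.* Suppose all factors have type $N$. Pairings with a loop of length greater than two contribute at most $B^{o(1)}T^{-\delta}=o(\nu^m)$ in total.

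Each remaining pairing maps factors to factors and inner products to inner products. It is determined by the image of one vector from each trace, so there are $L^{O(1)}$ such pairings. Fix one.

Put $K(\omega,\omega')=\operatorname{tr}\big(F(\omega)F(\omega')^\top\big)$, which is nonnegative. Put $\hat W(\tau)=\sum_\alpha W_\alpha\prod_a\hat f_{\alpha_a}(\tau_a)$. Let $a^+$ be the position following $a$ in its trace. Sum (7) over letters and take absolute values. Then sum over bands, using $\sum_b\psi_b(\omega)^2\psi_b(\omega')^2\le1$. With $\tau_a=\omega_a+\omega'_a$, the contribution is at most
$$T^{-2m}\int|\hat W(\tau)|\,|\hat W'(\tau)|\left(\int\prod_{a=1}^mK(\tau_a-\omega_a,\omega_{a^+})\,d\omega\right)d\tau, \tag{9}$$
where $W'$ is $W$ with its positions permuted.

For unit vectors $g,g'\in L^2$, the definition of the load gives
$$\Big|\iint g(\omega)K(\omega,\omega')g'(\omega')\Big|\le\Big\|\int gF\Big\|_{\rm F}\Big\|\int g'F\Big\|_{\rm F}\le T\nu .$$
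So the operator with kernel $K$ has norm at most $T\nu$. Its Hilbert–Schmidt norm is at most $T\int\varphi^2\le CT$. The substitution $\omega\mapsto\tau_a-\omega$ changes neither norm.

A trace of length $m'\ge2$ contributes to the inner integral of (9) the trace of a product of $m'$ such operators. This is at most $(CT)^2(T\nu)^{m'-2}$. The inner integral is thus at most $C'(T\nu)^m$, where $C'$ may depend on $\nu$. Finally, $\int|\hat W||\hat W'|\le T^m$ by (2) and Parseval's identity. Hence (9) is at most $C'\nu^m$, which proves (c). □

### A.5 Factorisation and calibration

Define the forms $g_i(w)=[P^{i,w}](A)$ and $\xi_i(w)=[P^{i,w}](N)$, with $g_0=\xi_0=1$. Put $\mu_i=\mathbb E\|\xi_i\|^2$.

**Lemma 4 (Factorisation and calibration).** *Let the noise be admissible with load at most $\nu$, and let the signal have mean energy $O_P(1)$.*

(a) *The form $\hat e_i-\sum_{a=0}^ig_a\xi_{i-a}$ has negligible norm.*

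(b) $\mu_i\le e^{o(L)}\nu^{iL}$.

(c) *The positive part of $\mu_i-V_i$ is negligible.*

(d) *If the signal follows a path, then $|V_i-\mu_i|$ and the norm of $w\mapsto g_i(w)-e_i(w(\Theta))$ are negligible.*

*Proof.* Part (b) follows from Lemma 3(c) and (4).

*Part (a).* Determinants multiply over direct sums. By Lemma 3(b), up to a negligible error,
$$\hat e_i(w)=\sum_a\ \sum_{\Lambda\cap\Lambda'=\emptyset}P^{a,w}_\Lambda(A)\,P^{i-a,w}_{\Lambda'}(N).$$
It remains to remove the disjointness condition. We have $|P^{a,w}_\Lambda(A)|\le B^{o(1)}\prod_{b\in\Lambda}u_b$. For fixed $\Lambda'$, the sum over sets $\Lambda$ meeting it is thus at most $B^{o(1)}\sum_{b\in\Lambda'}u_b$.

The noise terms for different $\Lambda'$ are orthogonal. By Lemma 3(a) and (5), the added terms have second moment at most
$$B^{o(1)}\sum_{\Lambda'}\Big(\sum_{b\in\Lambda'}u_b\Big)^2\prod_{b\in\Lambda'}v_b\le B^{o(1)}\sum_bu_bv_b\le B^{-c_0+o(1)}.$$
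These bounds are uniform in unit $w$, so (4) proves (a).

*Part (c).* Put $Y_\Lambda=\|P^{i,\cdot}_\Lambda(N)\|^2$. By orthogonality, $\sum_\Lambda\mathbb EY_\Lambda=\mu_i$.

A Gaussian polynomial $Y$ of degree $m$ satisfies $\mathbb EY^4\le9^m(\mathbb EY^2)^2$ (Janson, 1997, Ch. 5). With Minkowski's inequality and Lemma 3(a), this gives $\mathbb EY_\Lambda^2\le B^{o(1)}\prod_{b\in\Lambda}v_b^2$. Disjoint sets give independent variables. Hence
$$\operatorname{Var}\Big(\sum_\Lambda Y_\Lambda\Big)\le B^{o(1)}\sum_bv_b^2,$$
and $\sum_\Lambda Y_\Lambda-\mu_i$ is negligible.

Let $\mathcal G=\{b:u_b\le B^{-c_0/2}\}$. Its complement has $O(B^{c_0/2})$ elements. By (5), both $\sum_{b\notin\mathcal G}v_b$ and $\sum_{b\in\mathcal G}\tilde u_b$ are $O(B^{-c_0/2})$. Lemma 3(a) then shows that
$$\sum_{\Lambda\not\subset\mathcal G}Y_\Lambda\qquad\text{and}\qquad\sum_{\Lambda\subset\mathcal G}\big\|P^{i,\cdot}_\Lambda(X)-P^{i,\cdot}_\Lambda(N)\big\|^2$$
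are negligible. Since $\mu_i\le B^{o(1)}$, the triangle inequality shows that $\sum_{\Lambda\subset\mathcal G}\|P^{i,\cdot}_\Lambda(X)\|^2$ differs negligibly from $\mu_i$. This sum is at most $V_i$.

*Part (d).* By Lemma 2, $\mathcal G$ contains every band with probability tending to one. The last sum then equals $V_i$.

Next, $g_i(w)$ differs from $e_i(w(\sum_bA^b))$ only by terms that repeat a band. Their total is at most $B^{o(1)}\sum_bu_b^2$, which is negligible. Lemma 2 also lets us replace $\sum_bA^b_j$ by $Q\Theta_jQ^\top$. Indeed, these are bounded matrices on a common $r$-dimensional space, where the polynomial has Lipschitz constant $B^{o(1)}$. □

### A.6 The decision rule (Theorem 2)

All inequalities in this subsection hold with probability tending to one.

*Proof of (i).* Admissible noise has bounded load, so Lemma 4 applies. By Markov's inequality and Lemma 4(c),
$$\|\xi_i\|^2\le L\mu_i\le2L\hat\sigma^{2i}\qquad(1\le i\le k+1).$$
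Let $\sum_i\chi_iy^i$ be the formal inverse of $\sum_i\xi_iy^i$. Its recursion and (4) give $\|\chi_i\|\le(\sqrt{8L}\,\hat\sigma)^i$ for $i\le k+1$.

Under forcing, all $A^b_j$ have range in one $k$-dimensional subspace. Apply Proposition 1(i) to $\sum_by_bA^b$. It shows that $g_{k+1}=0$ exactly, however the forcing is spread over the bands.

Let $R_i$ be the error in Lemma 4(a). Then $R_0=0$, and $\|R_i\|\le\hat\sigma^i$ because $\hat\sigma\ge L^{-L}$. Inverting the factorisation gives
$$0=g_{k+1}=\sum_{i=0}^{k+1}(\hat e_i-R_i)\,\chi_{k+1-i}.$$
Therefore
$$D_{k+1}\le\sum_{i=0}^kD_i(\sqrt{8L}\,\hat\sigma)^{k+1-i}+(k+1)(8L)^{k/2}\hat\sigma^{k+1}.$$
Since $D_0=1$, this is $O(L^{-1/2})$ times the right side of (3). □

*Proof of (ii).* Lemma 4(b,d) gives $\|\xi_i\|\le e^{o(L)}\nu^{iL/2}$ and $\hat\sigma\le e^{o(L)}\nu^{L/2}$. Proposition 1, Lemma 4(d) and (4) give $\|g_i\|=e^{o(L)}\Pi_i$ for $i\le k+1$.

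Since $\rho_{k+1}>\nu$, each term $g_a\xi_{i-a}$ with $a<i\le k+1$ has norm at most $e^{-cL}\Pi_i$. Hence $D_i=e^{o(L)}\Pi_i$ for $i\le k+1$. For every $i\le k$,
$$\frac{D_{k+1}}{D_i(L\hat\sigma)^{k+1-i}}\ge e^{-o(L)}\Big(\frac{\rho_{k+1}}\nu\Big)^{L/2}\to\infty.\qquad\square$$

### A.7 Recovery (Theorem 3, Corollary 1)

*Proof of Theorem 3. Step 1: traces of words.* For a word $\beta$ with $1\le|\beta|\le\sqrt L$, put
$$P^{i,w,\beta}(A)=\frac{d}{dy}\Big|_{y=0}e_i\big(w(A)(I+yA_\beta)\big),\qquad\hat e_i^\beta(w)=[P^{i,w,\beta}](X).$$
By (6), this is a bounded combination of elementary polynomials of degree $iL+|\beta|$. On a direct sum it obeys the product rule
$$P^{i,w,\beta}(A\oplus N)=\sum_a\Big(P^{a,w,\beta}(A)P^{i-a,w}(N)+P^{a,w}(A)P^{i-a,w,\beta}(N)\Big).$$
The proofs of Lemma 4(a,b), and of the signal approximation in (d), apply to each summand. There are $e^{o(L)}$ words $\beta$, so Markov's inequality makes the resulting bounds simultaneous.

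Split the signal further as $\Theta^+\oplus\Theta^-$, and put $\rho'=\max(\nu,\rho_{i+1})$. Consider a term that takes degree $a$ in $w$ from $\Theta^+$, and the remaining degree from $\Theta^-$ or the noise. By Proposition 1(ii), Lemma 3(c) and $C^{|\beta|}=e^{o(L)}$, its norm is at most
$$e^{o(L)}\,\Pi_a\,(\rho')^{(i-a)L/2}.$$
For $a<i$ this is at most $e^{-cL}\Pi_i$.

Since $\Theta^+$ has size $i$, the term $a=i$ equals $\det w(\Theta^+)\cdot\operatorname{tr}\Theta^+_\beta$. Write $p(w)=\det w(\Theta^+)$. We have shown that, in norm,
$$\hat e_i=p+O(e^{-cL}\Pi_i),\qquad\hat e_i^\beta=p\,\operatorname{tr}\Theta^+_\beta+O(e^{-cL}\Pi_i).$$
Proposition 1 applied to $\Theta^+$ gives $\|p\|=e^{o(L)}\Pi_i$. With probability tending to one, uniformly in $\beta$,
$$\hat t_\beta:=\frac{\langle\hat e_i^\beta,\hat e_i\rangle}{D_i^2}=\operatorname{tr}\Theta^+_\beta+O(e^{-c'L}).$$

*Step 2: the estimator.* Choose symmetric $i\times i$ matrices $\hat\Theta_1,\dots,\hat\Theta_J$ that minimise $\max_\beta|\operatorname{tr}\hat\Theta_\beta-\hat t_\beta|$. The words $jj$ make this criterion coercive, so a minimiser exists. Put $\hat\Theta=\sum_{j\le J}f_j\hat\Theta_j$.

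The true tuple is a candidate, so every fitted trace is within $O(e^{-c'L})$ of the truth. Summing over the words $jj$ gives $\|\hat\Theta\|_{L^2}\to\|\Theta^+\|_{L^2}$.

Take any deterministic sequence with these properties, and a weakly convergent subsequence with limit $\Theta'$. Each coefficient converges, so $\Theta'$ and $\Theta^+$ have equal traces on all words. Two finite tuples of real symmetric matrices of the same size with equal traces on all words are orthogonally conjugate (Procesi, 1976). Compactness of $O(i)$ extends this to countable tuples. Thus $\Theta'=O\Theta^+O^\top$. Weak convergence and convergence of norms give strong convergence. This proves (i).

*Step 3: the dimension.* If $\rho_r>\nu$, Theorem 2(ii) shows that (3) holds for each $k<r$. The signal lies in the range of $Q$, so it is forcing of rank $r$. By Theorem 2(i), (3) fails at $k=r$. Both statements hold with probability tending to one, which proves (ii). □

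*Proof of Corollary 1.* Suppose an orthogonal projector $E\ne0,I$ commutes with every $\Theta(z)$. Then $E\theta(z)\theta(z)^\top(I-E)$ does not depend on $z$.

If this matrix is nonzero, it fixes the directions of $E\theta(z)$ and $(I-E)\theta(z)$. The path is then planar, which is excluded. If it is zero, every $\theta(z)$ lies in the range or the kernel of $E$. A connected set avoiding zero must then lie in just one of them, which contradicts spanning. So there is a single block, and the strengths are equal.

We next show that $G_0$ is the only symmetric $G$ for which $\Theta+G$ has rank at most one almost everywhere. Suppose $D=G-G_0\ne0$. Then $D=\pm yy^\top-\theta(z)\theta(z)^\top$ for some $y=y(z)$. A nonzero matrix of this form has rank at most two, and its range contains $\theta(z)$. This again makes the path planar.

Let $\hat\Theta$ be the estimator of Theorem 3(ii), and let $\Lambda_0$ be the known bound on $\sup\|\theta\|^2$. Among symmetric $G$ with $\|G\|_{\rm op}\le\Lambda_0$, choose $\hat G$ to minimise the integrated squared distance from $\hat\Theta(z)+G$ to the matrices of rank at most one. Let $\hat S_z$ be a leading eigenline of $\hat\Theta(z)+\hat G$.

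After the conjugation in Theorem 3, compactness and uniqueness give $\hat G\to G_0$ in probability. Hence $\hat\Theta+\hat G\to\theta\theta^\top$ in $L^2$, in probability. Since $\theta$ does not vanish, the leading eigenlines converge in measure. The angle is bounded, so its integral tends to zero. □
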